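# A short convergence proof for methods with preconditioning and weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Kreinin, Babkin, Statkevich, Beznosikov and Gasnikov states that a preconditioned method with weight decay finds an approximately stationary point of a modified target function in $\mathcal O(1/\varepsilon)$ steps. We derive this bound from one coordinatewise inequality, with no auxiliary lemmas and with the sharp step-size threshold. Read literally, the printed statement is false, and we make two corrections. The moving target must be normalized so that its values telescope, as the original proof tacitly assumes, and the step-size constant must be replaced. Counterexamples show that neither correction can be omitted. Separately, we prove the same rate for AdamW with momentum and a fixed target function, for smaller steps.

**Keywords:** AdamW, OASIS, Preconditioning, Weight Decay, Non-convex Optimization

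## 1 Introduction

Training a model usually amounts to solving

$$\min_{w\in\mathbb R^d} f(w). \tag{1}$$

Methods such as Adagrad [2], Adam [3] and OASIS [4] rescale the gradient by a diagonal matrix $D_t$. Weight decay [5] adds the gradient of a regularizer $r$ without rescaling it:

$$w_{t+1}=w_t-\eta D_t^{-1}\nabla f(w_t)-\eta\nabla r(w_t). \tag{2}$$

Kreinin et al. [1] write this step as

$$w_{t+1}=w_t-\eta D_t^{-1}G_t,\qquad G_t:=\nabla f(w_t)+D_t\nabla r(w_t), \tag{3}$$

and view $G_t$ as the gradient of a modified target $\tilde F$. Their main result is [1, Theorem 1]. In the explicit form reached in its proof, it says that if $\alpha I\preccurlyeq D_t\preccurlyeq\Gamma I$ and $\eta<2\alpha/\tilde L$, then

$$\min_{t<T}\|G_t\|^2\le\frac{2\alpha\Gamma\Delta_0}{(2\alpha-\tilde L\eta)\,\eta\,T}. \tag{4}$$

Here $\Delta_0=\tilde F(w_0)-\tilde F^*$, $\tilde L=L_f+\alpha\Gamma L_{\tilde r}$ and $L_{\tilde r}=\|D_t\|L_r$, where $L_f$ and $L_r$ are the smoothness constants of $f$ and $r$. The statement names AdamW, while the proof treats iteration (2).

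The target depends on $t$, although the notation does not show it. This raises three questions. *How little is needed to prove (4)? In what sense does it hold when the target moves? Does AdamW have a target that does not move?*

### 1.1 Related works

The only earlier proof of (4) known to us is in [1]. The modified target, the criterion $\|G_t\|^2$ and the assumptions below come from that paper. Its proof of a second theorem already applies smoothness to $\tilde F$ as a whole, with a scalar constant. Summing a descent inequality is the classical analysis of gradient descent [6, Section 1.2.3], and we claim no novelty for that technique. For a fixed matrix, Loshchilov and Hutter [5] identified weight decay with a rescaled quadratic penalty, and Ye [7] explained this by a change of variables. Moving regularizers appear in [8, 9], and changes of the preconditioner are accounted for in [10, 11]. Periodic counterexamples for Adam go back to [11].

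The fixed target in Section 2.3 adapts an idea of Chen, Liu, Liang and Liu [12]. They obtain the implicit regularizer of Lion-type methods by inverting the nonlinearity in the update. Xie and Li [13] characterize the limit of AdamW under the assumption that it converges, and Li, Dong and Lin [14] prove a stochastic rate for small weight decay. Wang and Ning [15] study AdamW in continuous time. They report that Su et al. (2026) found an implicit objective for its equilibria, as well as unstable equilibria. We know that work only through [15], and we do not claim the existence of an implicit objective as new.

### 1.2 Contributions

- **A proof in one inequality.** Theorem 1 gives (4) with $L=L_f+\alpha L_r$ in place of $\tilde L$. One chain of estimates replaces the two lemmas and the dozen displays used in [1].
- **The limits of the statement.** If $\tilde L\ge L$, our bound implies (4). If $\tilde L<L$, then (4) is false even for a constant matrix. Without a normalization of the moving target, it fails for arbitrarily small steps.
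- **A fixed target for AdamW.** Theorem 2 covers momentum and bias correction, which the proof in [1] omits. It needs no normalization, but its step-size range is smaller.

## 2 Main part

### 2.1 Weight decay and its target function

Superscripts denote coordinates, norms are Euclidean, and gradients are exact.

**Assumption 1.** *(Structure) $r(w)=\sum_{i=1}^d r_i(w^i)$ and $D_t=\operatorname{diag}\{D_t^1,\dots,D_t^d\}$.*

**Assumption 2.** *(Smoothness) $\nabla f$ and $\nabla r$ are Lipschitz with constants $L_f>0$ and $L_r>0$.*

**Assumption 3.** *(Preconditioner) $0<\alpha\le D_t^i\le\Gamma$ for all $t$ and $i$.*

These are Assumptions 1, 2, 3 and 5 of [1], where the first two serve to define the target. The only outside fact we use is the descent inequality [6, Lemma 1.2.3]: if $\nabla h$ is $K$-Lipschitz, then

$$h(x+s)\le h(x)+\langle\nabla h(x),s\rangle+\tfrac K2\|s\|^2. \tag{5}$$

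It holds for $f$ with $K=L_f$. Restricting $r$ to a coordinate line shows that it holds for each $r_i$ with $K=L_r$.

The target at step $t$ is

$$\tilde F_t(w)=f(w)+\sum_{i=1}^d D_t^i\,r_i(w^i)+c_t,$$

where the additive constant $c_t$ is free, as noted in [1]. The proof in [1] uses one symbol for both $\tilde F_t(w_{t+1})$ and $\tilde F_{t+1}(w_{t+1})$, and cancels one against the other. It therefore treats them as equal. We require only that the constants be chosen so that

$$\tilde F_{t+1}(w_{t+1})\le\tilde F_t(w_{t+1}). \tag{6}$$

This is possible for every sequence $D_t$, by choosing $c_1,c_2,\dots$ in turn. Set

$$\tilde F^*=\inf_t\tilde F_t(w_t),\qquad \Delta_0=\tilde F_0(w_0)-\tilde F^*.$$

Taking the infimum over all $w$ as well could only increase $\Delta_0$.

The normalization charges the motion of the target to $\Delta_0$, which can be infinite (Example 1). The next lemma bounds this quantity. It is not used in the proof of Theorem 1.

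**Lemma 1.** *(Size of $\Delta_0$) Suppose that Assumptions 1 and 3 hold. In each case below, constants satisfying (6) can be chosen to give the stated bound.*

*(a) If $D_t$ is constant, there is a single target $\tilde F$, and $\Delta_0\le\tilde F(w_0)-\inf\tilde F$.*

*(b) If $f\ge f^*$ and all $r_i\ge0$, then*

$$\Delta_0\le f(w_0)-f^*+\Gamma r(w_0)+V,\qquad V=\sum_{t,i}(D_{t+1}^i-D_t^i)_+\,r_i(w_{t+1}^i).$$

*In particular, $V=0$ for nonincreasing $D_t$. For nondecreasing $D_t$ with all $r_i(w_t^i)\le R$, one has $V\le dR(\Gamma-\alpha)$.*

### 2.2 Convergence speed

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that the targets are normalized by (6). Let*

$$0<\eta<\frac{2\alpha}{L},\qquad L=L_f+\alpha L_r.$$

*Then the iterates (2) satisfy*

$$\sum_{t\ge0}\|G_t\|^2\le\frac{2\alpha\Gamma\Delta_0}{(2\alpha-L\eta)\,\eta}.$$

*Hence $\min_{t<T}\|G_t\|^2\le\varepsilon$ for every positive integer $T\ge\dfrac{2\alpha\Gamma\Delta_0}{(2\alpha-L\eta)\,\eta\,\varepsilon}$.*

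The proof is in Appendix 5.2. The bound increases with $L$, so it implies (4) on the whole printed step-size range whenever $\tilde L\ge L$. With $\|D_t\|=\Gamma$, this condition is just $\Gamma\ge1$. When $\tilde L<L$, Example 2 refutes (4).

The simplification comes from keeping the curvature bound $L_f+D_t^iL_r$ separate for each coordinate. The weight $D_t^i$ on the regularizer then cancels against the preconditioner, and no conversion between norms is needed. The scalar bound $L_f+\Gamma L_r$ would not give (4), because it exceeds $\tilde L$ when $\alpha\Gamma<1$. In that same regime, the conversion $\|s\|^2\le\Gamma\langle s,D_ts\rangle$ used in [1] can fail.

### 2.3 The solution found by AdamW

This subsection is independent of Theorem 1. The matrices of AdamW are tied to the gradients, and this makes a fixed target possible. With bias correction and offset $\alpha$, the method is

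$$g_t=\nabla f(w_t),\qquad m_t=\frac{\sum_{k=0}^t\beta_1^k\,g_{t-k}}{\sum_{k=0}^t\beta_1^k},\qquad v_t=\frac{\sum_{k=0}^t\beta_2^k\,g_{t-k}^2}{\sum_{k=0}^t\beta_2^k},$$

$$D_t=\operatorname{diag}\{\sqrt{v_t}+\alpha\},\qquad w_{t+1}=w_t-\eta D_t^{-1}m_t-\eta\nabla r(w_t). \tag{7}$$

Here $\beta_1,\beta_2\in[0,1)$, $0^0=1$, and scalar functions act coordinatewise. Put

$$\beta=\max\{\beta_1,\beta_2\},\qquad \kappa=\frac\Gamma\alpha,\qquad M=\frac{3\sqrt\beta\,L_f}{(1-\beta)^2}.$$

Consider the mutually inverse odd functions

$$\phi(x)=\frac{x}{\min\{|x|+\alpha,\ \Gamma\}},\qquad \psi(z)=\frac{\alpha z}{\max\{1-|z|,\ 1/\kappa\}},$$

and define

$$\hat F(w)=f(w)+\sum_{i=1}^d\int_0^{w^i}\psi(r_i'(x))\,dx. \tag{8}$$

The direction $D_t^{-1}m_t$ differs from $\phi(g_t)$ only through the memory of past gradients. The next lemma bounds this difference by the lengths of the steps. For a sequence of vectors, write $\|x\|_T^2=\sum_{t<T}\|x_t\|^2$.

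**Lemma 2.** *(Memory error) For iteration (7), let $s_t=w_{t+1}-w_t$ and $e_t=D_t^{-1}m_t-\phi(g_t)$. If Assumption 2 holds and $D_t\preccurlyeq\Gamma I$ for $t<T$, then*

$$\|m-g\|_T\le M\|s\|_T,\qquad \alpha\|e\|_T\le M\|s\|_T.$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold for iteration (7) and that $\hat\Delta_0=\hat F(w_0)-\inf\hat F$ is finite. Let*

$$0<\eta<\frac{2\alpha}{\hat L},\qquad \hat L=L_f+\kappa^2(\alpha L_r+2M).$$

*Then, with $G_t=\nabla f(w_t)+D_t\nabla r(w_t)$,*

$$\max\Big\{\sum_{t\ge0}\|G_t\|^2,\ \ \kappa^{-2}\sum_{t\ge0}\|\nabla\hat F(w_t)\|^2\Big\}\le\frac{8\Gamma^2\hat\Delta_0}{(2\alpha-\hat L\eta)\,\eta}.$$

Thus AdamW meets the criterion of [1] in $\mathcal O(1/\varepsilon)$ steps, and every limit point of its iterates is stationary for $\hat F$. For ordinary weight decay, the upper bound on $D_t$ need not be assumed.

**Corollary 1.** *Let $\nabla f$ be $L_f$-Lipschitz, $f\ge f^*$, and $r=\frac\lambda2\|w\|^2$ with $L_r=\lambda>0$. Choose $\Gamma\ge\alpha$ so large that*

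$$(\Gamma-\alpha)^2\ge2L_f\big(f(w_0)-f^*+\Gamma r(w_0)\big).$$

*Then the conclusion of Theorem 2 holds for $0<\eta<2\alpha/\hat L$, and $\hat\Delta_0\le f(w_0)-f^*+\Gamma r(w_0)$.*

For this regularizer, on the box $\lambda\|w\|_\infty\le1-1/\kappa$, the target is

$$\hat F(w)=f(w)-\frac\alpha\lambda\sum_{i=1}^d\Big(\lambda|w^i|+\ln(1-\lambda|w^i|)\Big).$$

## 3 Counterexamples

**Example 1.** *(The normalization cannot be omitted.)* Fix any $\eta>0$. Take $d=1$ and

$$f(w)=\tfrac12(w-7+6\eta)^2,\qquad r(w)=\tfrac12w^2,\qquad w_0=3-3\eta.$$

Let $D_t=1$ for even $t$ and $D_t=2$ for odd $t$. Assumptions 1–3 hold with $L_f=L_r=\alpha=1$ and $\Gamma=2$. By (3),

$$G_0=-1,\qquad w_1=w_0+\eta,\qquad G_1=2,\qquad w_2=w_0.$$

So $|G_t|\ge1$ for all $t$. With $c_t=0$, both targets are nonnegative and strongly convex, and the initial gap is finite. Hence (4) fails for this choice of constants, however small $\eta$ is. For $\eta<2\alpha/L$, Theorem 1 shows that every choice satisfying (6) has $\Delta_0=\infty$.

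The same cycle can be produced by the OASIS scaling with a constant step. In one dimension that scaling is $D_t=\beta D_{t-1}+(1-\beta)f''(w_t)$, with $\beta\in[0,1)$. Choose a smooth, compactly supported $q$ with

$$q(0)=q(1)=0,\qquad q'(0)=-\frac{\beta}{1-\beta},\qquad q'(1)=\frac1{1-\beta},$$

and add $\eta\,q((w-w_0)/\eta)$ to $f'$. The gradients at $w_0$ and $w_1$ do not change, and $D_0=1$ now generates $1,2,1,2,\dots$. The new $f$ is bounded below, and its smoothness constant $1+\max|q'|$ does not depend on $\eta$.

**Example 2.** *(The threshold $2\alpha/L$ is sharp.)* Take $d=2$, any $\gamma\in[\alpha,\Gamma]$, and

$$f=\tfrac{L_f}2\|w\|^2,\qquad r=\tfrac{L_r}2\|w\|^2,\qquad D_t=\operatorname{diag}\{\alpha,\gamma\},\qquad w_0=(1,0).$$

The target is fixed and bounded below. For $\eta=2\alpha/L$ we get $w_{t+1}=-w_t$ and $\|G_t\|=L$ for all $t$. If $\tilde L<L$, this step is allowed in (4), so (4) is false.

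## 4 Conclusion

Once its target is normalized and its constant corrected, the main bound of [1] follows from one coordinatewise descent inequality. The uncorrected statement cannot be proved, because bounds on the preconditioner alone do not exclude cycles. AdamW itself attains the same order of convergence for a fixed target. Our step-size range for that result is much smaller than the printed one when $\kappa$ is large or $\beta$ is close to one, and we do not claim that it is sharp. Stochastic gradients are not treated here.

## References

[1] M. Kreinin, P. Babkin, E. Statkevich, A. Beznosikov, and A. Gasnikov. On methods with preconditioning and weight decaying. Manuscript JIIP.2023.0080, submitted to *Journal of Inverse and Ill-Posed Problems*, 2023.

[2] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

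[3] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

[4] M. Jahani, S. Rusakov, Z. Shi, P. Richtárik, M. W. Mahoney, and M. Takáč. Doubly adaptive scaled algorithm for machine learning using second-order information. *ICLR*, 2022.

[5] I. Loshchilov and F. Hutter. Decoupled weight decay regularization. arXiv:1711.05101, 2017.

[6] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] Q. Ye. Preconditioning for accelerated gradient descent optimization and regularization. arXiv:2410.00232, 2024.

[8] X. Xie, P. Zhou, H. Li, Z. Lin, and S. Yan. Adan: Adaptive Nesterov momentum algorithm for faster optimizing deep models. arXiv:2208.06677, 2022.

[9] P. Zhou, X. Xie, Z. Lin, and S. Yan. Towards understanding convergence and generalization of AdamW. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2024.

[10] A. Beznosikov, A. Alanov, D. Kovalev, M. Takáč, and A. Gasnikov. On scaled methods for saddle point problems. arXiv:2206.08303, 2022.

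[11] S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[12] L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization, as Lyapunov predicts. arXiv:2310.05898, 2023.

[13] S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454, 2024.

[14] H. Li, Y. Dong, and Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840, 2025.

[15] B. Wang and N. Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026.

## 5 Appendix

### 5.1 Proofs of lemmas

*Proof of Lemma 1.* For (a), take $c_t=0$. For (b), take $c_0=0$ and

$$c_{t+1}=c_t-\sum_i(D_{t+1}^i-D_t^i)_+\,r_i(w_{t+1}^i).$$

Since $r_i\ge0$, condition (6) holds and $\tilde F_t(w_t)\ge f^*+c_t\ge f^*-V$. Also $\tilde F_0(w_0)\le f(w_0)+\Gamma r(w_0)$. The positive increments of each $D_t^i$ vanish in the nonincreasing case, and sum to at most $\Gamma-\alpha$ in the nondecreasing case. □

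*Proof of Lemma 2.* Define the vector $\ell_t\ge0$ by $\ell_t^2=\sum_{k=1}^t\beta^k(g_t-g_{t-k})^2$. Work first in one coordinate and omit its index. In both averages in (7), the weights sum to one and the $k$-th weight is at most $\beta^k$. Jensen's inequality and the reverse triangle inequality in the weighted Euclidean norm give, respectively,

$$|m_t-g_t|\le\ell_t,\qquad \big|\sqrt{v_t}-|g_t|\big|\le\ell_t.$$

Let $\bar D_t=\min\{|g_t|+\alpha,\Gamma\}$. Since $D_t\le\Gamma$, the second inequality gives $|\bar D_t-D_t|\le\ell_t$. Moreover $(1-\beta)g_t^2\le v_t\le\Gamma^2$, so

$$|\phi(g_t)|\le\max\{1,|g_t|/\Gamma\}\le(1-\beta)^{-1/2}.$$

Using $g_t=\phi(g_t)\bar D_t$, we obtain

$$\alpha|e_t|\le|D_te_t|=\big|m_t-g_t+\phi(g_t)(\bar D_t-D_t)\big|\le\frac{2\ell_t}{\sqrt{1-\beta}}.$$

Now return to vectors. Smoothness and the Cauchy–Schwarz inequality give $\|g_t-g_{t-k}\|^2\le L_f^2\,k\sum_{j=t-k}^{t-1}\|s_j\|^2$. For fixed $k$, each index $j$ occurs for at most $k$ values of $t$. Hence

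$$\|\ell\|_T^2\le L_f^2\|s\|_T^2\sum_{k\ge1}k^2\beta^k=\frac{\beta(1+\beta)}{(1-\beta)^3}\,L_f^2\|s\|_T^2.$$

Both claims follow, because $2\sqrt{1+\beta}\le3$. □

### 5.2 Proofs of theorems

***Proof of Theorem 1.*** The step $s=w_{t+1}-w_t$ has coordinates $s^i=-\eta G_t^i/D_t^i$. Use (6), then apply (5) to $f$ and to each $r_i$:

$$
\begin{aligned}
\tilde F_{t+1}(w_{t+1})-\tilde F_t(w_t)
&\le\sum_i\Big[G_t^is^i+\frac{L_f+D_t^iL_r}{2}(s^i)^2\Big]\\
&=-\sum_i\frac{\eta}{D_t^i}\Big[1-\frac\eta2\Big(\frac{L_f}{D_t^i}+L_r\Big)\Big](G_t^i)^2
\ \le\ -\frac\eta\Gamma\Big(1-\frac{\eta L}{2\alpha}\Big)\|G_t\|^2.
\end{aligned}
$$

The last step uses $\alpha\le D_t^i\le\Gamma$ and $\eta L<2\alpha$. Summed over $t<T$, the left side equals $\tilde F_T(w_T)-\tilde F_0(w_0)\ge-\Delta_0$, which gives the claim. □

*Proof of Theorem 2.* The function $\psi$ is continuous. Its derivative is $\alpha/(1-|z|)^2$ for $|z|<1-1/\kappa$ and $\Gamma$ for $|z|>1-1/\kappa$. All its difference quotients therefore lie in $[\alpha,\kappa^2\alpha]$. This has two consequences. First, $\nabla\hat F=\nabla f+\psi(\nabla r)$ is $(L_f+\kappa^2\alpha L_r)$-Lipschitz. Second, for some diagonal $B_t$ with $\alpha I\preccurlyeq B_t\preccurlyeq\kappa^2\alpha I$,

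$$\nabla\hat F(w_t)=\psi(\phi(g_t))-\psi(-\nabla r(w_t))=B_t\big(\phi(g_t)+\nabla r(w_t)\big)=-B_t\Big(\frac{s_t}\eta+e_t\Big). \tag{9}$$

By (5),

$$\hat F(w_{t+1})-\hat F(w_t)\le-\frac\alpha\eta\|s_t\|^2+\kappa^2\alpha\|e_t\|\,\|s_t\|+\frac{L_f+\kappa^2\alpha L_r}{2}\|s_t\|^2.$$

Sum over $t<T$, and bound the middle term by the Cauchy–Schwarz inequality and Lemma 2:

$$\frac{2\alpha-\hat L\eta}{2\eta}\,\|s\|_T^2\le\hat F(w_0)-\hat F(w_T)\le\hat\Delta_0. \tag{10}$$

The step-size condition gives $M\le\alpha/\eta\le\Gamma/\eta$, and (7) gives $G_t=g_t-m_t-D_ts_t/\eta$. Lemma 2 and (9) now yield

$$\|G\|_T\le\frac{2\Gamma}\eta\|s\|_T,\qquad \|\nabla\hat F(w)\|_T\le\kappa^2\Big(\frac\alpha\eta+M\Big)\|s\|_T\le\frac{2\kappa\Gamma}\eta\|s\|_T.$$

Square these inequalities, insert (10), and let $T\to\infty$. □

*Proof of Corollary 1.* Since $\alpha\le\psi(z)/z\le\Gamma$ for $z\ne0$, we have $f\le\hat F\le f+\Gamma r$. This gives the bound on $\hat\Delta_0$.

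It remains to show that $D_T\preccurlyeq\Gamma I$ for every $T\ge0$. Assume inductively that $D_t\preccurlyeq\Gamma I$ for all $t<T$. The derivation of (10) uses only these matrices, so $\hat F(w_t)\le\hat F(w_0)$ for all $t\le T$. For such $t$, inequality (5) applied to $f$ with $s=-g_t/L_f$ gives

$$\|g_t\|^2\le2L_f\big(f(w_t)-f^*\big)\le2L_f\big(f(w_0)-f^*+\Gamma r(w_0)\big)\le(\Gamma-\alpha)^2.$$

Each coordinate of $v_T$ is an average of numbers at most $(\Gamma-\alpha)^2$. Hence $D_T\preccurlyeq\Gamma I$, and Theorem 2 applies. □
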